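# Limits of Exact Fractional Inference: Belief Propagation Is Instance-Optimal among Re-Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Belief Propagation (FBP) estimates the partition function $Z$ and the marginals of an Ising model on $N$ spins using one weight per edge. Unit weights give Belief Propagation (BP). Behjoo and Chertkov showed that, for attractive models, tuning one parameter to a value $\lambda_*$ makes the estimate of $Z$ exact. They conjectured that the marginals then become asymptotically exact too.

We prove that the two goals conflict, even if every edge has its own weight, chosen with knowledge of the answer. We measure the combined error in $\log Z$ and in the edge log-odds ratios, and write $W$ for the largest total coupling at a node. On every attractive model in zero field, re-weighting improves on BP by a factor of at most $O(1+W^2)$, and this order is attained. The bound also holds in arbitrary fields if $W\le 1/10$. In zero field, the only weights that reproduce the marginals overestimate $Z$, by a factor between $1$ and $2^{N/2-1}$, and both ends are sharp.

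We also decide the three conjectures of Behjoo and Chertkov on their attractive random grids. The parameter $\lambda_*$ concentrates at exactly the scale $N^{-1/2}$. In random fields the node marginals keep a constant average error. The proposed sampler needs exponentially many samples.

## 1 Introduction

Variational methods for graphical models obtain a partition function and a set of marginals from one optimization. For an attractive Ising model, the Tree Re-Weighted (TRW) estimate of $Z$ is an upper bound (Wainwright et al., 2005) and the BP estimate is a lower bound (Ruozzi, 2012). Behjoo and Chertkov (2024) interpolate between the two with a parameter $\lambda\in[0,1]$ and find a value $\lambda_*$ where the estimate is exact. Their experiments lead to three conjectures:

1. $\lambda_*$ concentrates in large random ensembles.
2. The correction to the FBP estimate can be computed from $O(N^2)$ to $O(N^4)$ samples.
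3. FBP at $\lambda_*$ gives asymptotically exact marginals.

One parameter is few for so many marginals, so the natural improvement is to tune every edge separately. This manuscript determines how much that can gain.

### 1.1 Relation to Prior Work

- Wiegerinck and Heskes (2002) introduced FBP and tuned its weights to improve the pair marginals. Weller (2015) analyzed how the estimate of $Z$ depends on general weights.
- Meshi et al. (2009) and Leisenberger and Pernkopf (2025) compared weights experimentally. The latter observe that weights which are good for marginals can be poor for $Z$. We know of no earlier theorem establishing such a trade-off for all weights.
- Watanabe (2026) shows that the BP estimate of $Z$ for an attractive model is exact only on forests. Pitkow et al. (2011) and Heinemann and Globerson (2011) exhibit marginals that BP cannot output. These results keep unit weights. With free weights, $Z$ alone or the log-odds ratios alone can always be matched, so an obstruction must involve both.
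- We use the elimination of edge beliefs of Welling and Teh (2001), the fixed-magnetization interpolation of Plefka (1982), and the duplicated spins of Lebowitz (1974). Section 5 uses variance bounds in the style of Wehr and Aizenman (1990), and the principle that importance sampling fails between nearly singular measures (Chatterjee and Diaconis, 2018).

### 1.2 This Manuscript's Contribution

- Our main result, Theorem 4.1, bounds the error of every re-weighting from below by the error of BP on the same instance, divided by $O(1+W^2)$. It also shows that, at weak coupling on a graph of girth $g$, weights that match $Z$ remove at most a fraction $2/g+O(W)$ of BP's log-odds error.
- Theorem 4.2 shows that $W^2$ and $2/g$ are optimal, and that some hypothesis on the field or the coupling is necessary.
- Theorem 4.3 gives the sharp range of the error in $Z$ when all marginals are exact.
- Theorem 5.1 proves the first conjecture above on random grids and refutes the other two.

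## 2 Technical Preliminaries

### 2.1 Ising Models: the formulation

Let $G=(V,E)$ be a simple graph with $N\ge2$ nodes, couplings $J_e>0$ and real fields $h_a$. An edge is written $e=\{a,b\}$. Put

$$p(x)=\frac1Z\exp\Big(\sum_eJ_ex_ax_b+\sum_ah_ax_a\Big),\quad x\in\{\pm1\}^V,\qquad W=\max_a\sum_{b\sim a}J_{ab}. \tag{1}$$

Let $m_a$ and $v_a=1-m_a^2$ be the mean and variance of $x_a$, and let $p_e$ be the marginal on $e$. We use the Griffiths and FKG inequalities in their standard forms.

The *effective coupling* of a positive distribution $q$ on $\{\pm1\}^2$ is a quarter of its log-odds ratio,

$$K(q)=\tfrac14\log\frac{q_{++}q_{--}}{q_{+-}q_{-+}},\qquad K_e:=K(p_e).$$

A table with means $u,w\in(-1,1)$ and covariance $C$ has entries $q_{xy}=\big((1+xu)(1+yw)+xyC\big)/4$. At fixed means, its mutual information $I$ and effective coupling satisfy

$$\frac{dI}{dC}=K,\qquad \frac{dK}{dC}=\frac1{16}\sum_{x,y}\frac1{q_{xy}}. \tag{2}$$

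So the covariance is an increasing function $C(k;u,w)$ of $k=K(q)$, with $C(0;u,w)=0$ and $C(k;0,0)=\tanh k$. For $k\geq 0$, each entry is within a factor $e^{4k}$ of the product of its marginals. Hence

$$e^{-4k}\le\frac{\partial_kC(k;u,w)}{(1-u^2)(1-w^2)}\le e^{4k}. \tag{3}$$

### 2.2 Fractional Variational Formulation

For weights $\rho\in(0,\infty)^E$, define

$$\log Z^{(\rho)}=\max_{B}\Big[\sum_eJ_e\langle x_ax_b\rangle_{B_e}+\sum_a\big(h_a\langle x_a\rangle_{B_a}+H(B_a)\big)-\sum_e\rho_eI(B_e)\Big]. \tag{4}$$

Here $H$ is entropy, and each edge belief $B_e$ must have the node beliefs $B_a,B_b$ as its marginals. We use two published bounds:

- $Z^{(\rho)}\ge Z$ for $\rho$ in the spanning tree polytope (Wainwright et al., 2005).
- $Z^{(\mathbf 1)}\le Z$ for attractive models in any field (Ruozzi, 2012).

The family of Behjoo and Chertkov is $\rho^0+\lambda(\mathbf 1-\rho^0)$, with $\rho^0$ in the spanning tree polytope.

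Fix the means $\mu\in(-1,1)^V$ of the node beliefs. By (2), the optimal edge belief has $K(B_e)=J_e/\rho_e$, and $\max_C(kC-I)=\int_0^kC(k';u,w)\,dk'$. The objective therefore becomes

$$\Phi_\rho(\mu)=\Phi_{\rm MF}(\mu)+\sum_eJ_e\int_0^1C(sJ_e/\rho_e;\mu_a,\mu_b)\,ds, \tag{5}$$

where $\Phi_{\rm MF}(\mu)=\sum_eJ_e\mu_a\mu_b+\sum_a(h_a\mu_a+H(B_a))$.

Write the optimal edge belief as $B_e\propto\exp(J_ex_ax_b/\rho_e+\eta_{ab}x_a+\eta_{ba}x_b)$. Differentiating the objective at fixed $\langle x_ax_b\rangle_{B_e}$ gives

$$\partial_a\Phi_\rho=h_a-\operatorname{artanh}\mu_a+\sum_{b\sim a}\rho_{ab}\operatorname{artanh}\big(\tanh(J_{ab}/\rho_{ab})\tanh\eta_{ba}\big). \tag{6}$$

The term indexed by $b$ has absolute value at most $J_{ab}$. So all maximizers are interior, and stationary points satisfy $|\operatorname{artanh}\mu_a-h_a|\le W$. The stationary points are the FBP fixed points.

Suppose $G$ is a single cycle and $\rho\le\mathbf 1$. Orient the cycle. The entropy terms in (4) equal $\sum_{a\to b}[\rho_eH(x_b|x_a)+(1-\rho_e)H(x_b)]$, which is concave in $B$. If also $h=0$, averaging a maximizer with its spin flip shows that $\mu=0$ is optimal. For a zero-field cycle with $\rho\le\mathbf 1$ we thus have

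$$Z^{(\rho)}=2^N\prod_e\cosh^{\rho_e}(J_e/\rho_e),\qquad Z=2^N\Big(1+\prod_e\tanh J_e\Big)\prod_e\cosh J_e. \tag{7}$$

### 2.3 Exact Formulation at Fixed Magnetization

For $s\in[0,1]$, let $p_s$ be the model with couplings $sJ$ and with fields $h(s)$ chosen so that the means remain $m$. These fields are unique and smooth in $s$, because $\log Z$ has a positive definite Hessian in $h$. If $h=0$, then $h(s)=0$. Let $K_e(s)$ be the effective coupling of $e$ under $p_s$, and put $C_e(k)=C(k;m_a,m_b)$.

The function $\log Z(sJ,h(s))-h(s)\cdot m$ equals the sum of the node entropies at $s=0$. Its derivative is $\sum_eJ_e\langle x_ax_b\rangle_{p_s}$. Integrating gives the exact counterpart of (5):

$$\log Z=\Phi_{\rm MF}(m)+\sum_eJ_e\int_0^1C_e(K_e(s))\,ds. \tag{8}$$

Comparing (5) with (8), FBP replaces the curve $K_e(s)$ by a line through the origin, and the weight sets the slope. An exact edge marginal requires the line to meet the curve at $s=1$. We show next that the curve then lies below the line, so the integral is overestimated.

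## 3 Properties of the Effective Couplings

Put $L_e(s)=K_e(s)-sJ_e$ and $L_e=L_e(1)$. This is the part of the effective coupling that BP misses.

**Lemma 3.1 [Super-Linear Growth at Weak Coupling].** In any field, $sJ_e\le K_e(s)\le sW$, and $L_e>0$ exactly when $e$ lies on a cycle. If $W\le1/10$ and $G$ has finite girth $g$, then for $s\in[0,1]$,

$$L_e(s)\le s^{1+\alpha}L_e,\qquad \alpha=(g-2)(1-5W)\ge\tfrac12 .$$

*Proof.* See Appendix A. ∎

**Lemma 3.2 [Growth at Any Coupling].** If $h=0$, then $L_e(s)\le sL_e$ for $s\in[0,1]$.

*Proof.* See Appendix B. ∎

*Remark.* The first proof combines a self-avoiding path expansion, related to those of Fisher (1967) and Weitz (2006), with an estimate of Dobrushin type. Lemma 3.2 is a random-cluster analogue of a classical percolation inequality (Grimmett, 1999, Theorem 2.38). See also Grimmett and Piza (1997) and, for surface tension, Lebowitz and Pfister (1981). We use it only as a tool.

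## 4 Limits of Re-Weighting for Exact Inference

Every FBP fixed point has $K(B_e)=J_e/\rho_e$. The only weights that can give exact edge marginals are therefore

$$\rho^*_e=J_e/K_e\in(0,1].$$

We measure the error of general weights by

$$M(\rho)=\sum_eJ_ev_av_b\,\big|J_e/\rho_e-K_e\big|,\qquad \operatorname{Err}(\rho)=\big|\log (Z^{(\rho)}/Z)\big|+M(\rho). \tag{9}$$

By (3), at weak coupling the factor $J_ev_av_b$ converts an error in effective coupling into an error in the edge's mean energy. This puts $M$ on the scale of $\log Z$. In zero field $v_a=1$. Errors in the node beliefs are not charged.

**Theorem 4.1 [Instance Optimality of BP].** Consider an attractive model on a graph of finite girth $g$, and any weights $\rho\in(0,\infty)^E$.

(i) If $h=0$, or if $h$ is arbitrary and $W\le1/10$, then

$$\operatorname{Err}(\rho)\ \ge\ \frac{\operatorname{Err}(\mathbf 1)}{30\max(1,10W)^2}\ >\ 0 .$$

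(ii) If $h$ is arbitrary, $W\le1/10$ and $Z^{(\rho)}\le Z$, then

$$M(\rho)\ \ge\ e^{-8W}(1-5W)\Big(1-\frac2g\Big)M(\mathbf 1).$$

*Proof.* Set $\kappa=e^{4W}$ if $W\le1/10$, and $\kappa=1$ in the remaining zero-field case. Then $\kappa<2$, and $C_e'\le\kappa v_av_b$ on $[0,W]$. By (5) and (8),

$$\Omega:=\Phi_{\rho^*}(m)-\log Z=\sum_eJ_e\int_0^1\big[C_e(sK_e)-C_e(K_e(s))\big]ds. \tag{10}$$

The two arguments of $C_e$ differ by $sL_e-L_e(s)$, which is nonnegative by Lemmas 3.1 and 3.2.

*Step 1: every choice of weights pays $\Omega$.* We have $\log Z^{(\rho)}\ge\Phi_\rho(m)$, and

$$C_e(sJ_e/\rho_e)\ge C_e(sK_e)-\kappa v_av_b\,s\,(K_e-J_e/\rho_e)_+ .$$

Integrating and summing,

$$\log\frac{Z^{(\rho)}}Z+\frac\kappa2\sum_eJ_ev_av_b\,(K_e-J_e/\rho_e)_+\ \ge\ \Omega. \tag{11}$$

In particular, $\operatorname{Err}(\rho)\ge\Omega$.

*Step 2: the error of BP.* By Lemma 3.1, $M(\mathbf 1)=\sum_eJ_ev_av_bL_e>0$. Ruozzi's bound, (5), (8) and $L_e(s)\le sL_e$ give

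$$0\le\log\frac Z{Z^{(\mathbf 1)}}\le\log Z-\Phi_{\mathbf 1}(m)\le\kappa\sum_eJ_ev_av_b\int_0^1L_e(s)\,ds\le\frac\kappa2M(\mathbf 1).$$

So $\operatorname{Err}(\mathbf 1)\le2M(\mathbf 1)$.

*Step 3: a lower bound on $\Omega$.* If $W\le1/10$, then (3) and Lemma 3.1 give

$$\Omega\ge e^{-4W}M(\mathbf 1)\int_0^1(s-s^{1+\alpha})\,ds=\frac{e^{-4W}\alpha}{2(2+\alpha)}M(\mathbf 1)\ge\frac{M(\mathbf 1)}{15}. \tag{12}$$

Now let $h=0$ and $W>1/10$, and put $s_0=1/(10W)$. Apply Lemma 3.1 to the couplings $s_0J$, and then Lemma 3.2. For $s\le s_0$,

$$L_e(s)\le(s/s_0)^{3/2}L_e(s_0)\le s^{3/2}s_0^{-1/2}L_e .$$

For these $s$, both arguments of $C_e=\tanh$ in (10) lie in $[0,0.1]$, where $\tanh'>0.99$. The range $s>s_0$ contributes nonnegatively. Hence

$$\Omega\ge0.99\,M(\mathbf 1)\int_0^{s_0}\big(s-s^{3/2}s_0^{-1/2}\big)ds\ge\frac{s_0^2}{15}M(\mathbf 1). \tag{13}$$

The three steps prove (i). Under the hypotheses of (ii), (11) gives $M(\rho)\ge2e^{-4W}\Omega$. Combine this with (12) and $2+\alpha\le g$. ∎

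*Remark.* Along any sequence of such models with bounded $W$, some re-weighting has error $o(N)$ if and only if BP does.

*Remark.* The obstruction also appears in absolute error. In zero field, the entries of $p_e$ are at least $\delta=e^{-2W}/4$. Let $\epsilon=\|B_e-p_e\|_\infty$. Then $(K_e-K(B_e))_+$ is at most $2\epsilon/\delta$ if $\epsilon\le\delta/2$, and at most $W\le 2W\epsilon/\delta$ otherwise. So (11) yields

$$\log (Z^{(\rho)}/Z)+4(1+W)e^{2W}\sum_eJ_e\|B_e-p_e\|_\infty\ge\Omega .$$

On the square grid with uniform coupling $\beta$, Griffiths' inequality gives $L_e=\operatorname{artanh}\langle x_ax_b\rangle_{G-e}\ge\tanh^3\beta$. The left side is therefore at least $c(\beta)N$ with $c(\beta)>0$, at every temperature and for all weights.

### 4.1 Optimality of the Bounds

**Theorem 4.2 [Matching Examples].**

(i) For every value of $W>0$, some zero-field triangle has $\operatorname{Err}(\mathbf 1)\ge W^2\operatorname{Err}(\rho^*)$.

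(ii) On the zero-field $g$-cycle with uniform coupling $\beta\to0$, the uniform weights with $Z^{(\rho)}=Z$ satisfy $M(\rho)/M(\mathbf 1)\to1-2/g$.

(iii) Some attractive triangle with fields of both signs has $\operatorname{Err}(\rho^*)=0<\operatorname{Err}(\mathbf 1)$.

*Proof.* See Appendix C. ∎

The largest possible gain over BP in zero field is thus $\Theta(1+W^2)$. Part (iii) shows that Theorem 4.1 cannot extend to all fields and all couplings at once.

### 4.2 The Partition Function at Exact Marginals

In zero field, $\mu=0$ is a fixed point for all weights. With the weights $\rho^*$, all its node and edge beliefs are exact. The estimate of $Z$ at this fixed point is

$$\hat Z=e^{\Phi_{\rho^*}(0)}=2^N\prod_e(\cosh K_e)^{J_e/K_e}.$$

**Theorem 4.3 [Cost of Exact Marginals].** Every attractive zero-field model satisfies

$$Z\le\hat Z\le2^{N/2-1}Z .$$

Equality holds on the left exactly for forests. The right side is approached on the $N$-cycle as its uniform coupling tends to infinity.

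*Proof.* See Appendix D. ∎

On that cycle, BP is within a factor $2$ of $Z$, by (7). Correcting its marginals makes the error in $Z$ exponential.

## 5 Random Ensembles

We take the attractive grid ensembles of Behjoo and Chertkov (2024, Section 5). The graph is the $n\times n$ grid, with $N=n^2$. The couplings are i.i.d. $\mathcal U(0,1)$. The fields are zero, i.i.d. $\mathcal U(0,1)$, or i.i.d. $\mathcal U(-1,1)$. Every edge has weight $r=r_0+\lambda(1-r_0)$, where $r_0=(N-1)/|E|$. We write $Z^{(\lambda)}$ for the resulting estimate.

Their estimator of the correction $Z/Z^{(\lambda)}$ draws $n_s$ independent samples $x^i$ from the product $q$ of the node beliefs. By the re-parametrization in their Theorem 4.1, the estimate divided by its true value is

$$R=\frac1{n_s}\sum_{i=1}^{n_s}\frac{p(x^i)}{q(x^i)}.$$

**Theorem 5.1 [The Three Conjectures].** There are absolute constants $c,C>0$ such that the following hold for all large $n$.

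(i) *Concentration.* The value $\lambda_*$ is almost surely unique. For some deterministic $\bar\lambda_n$ and all $t>0$,
$$\Pr(|\lambda_*-\bar\lambda_n|>t)\le Ce^{-cNt^2}.$$

(ii) *Fluctuations.* For each fixed $\lambda\in[0,1]$, with probability at least $c$,
$$|\log (Z^{(\lambda)}/Z)|\ge c\sqrt N\quad\text{and}\quad|\lambda_*-\lambda|\ge c/\sqrt N.$$

(iii) *Node marginals.* In the two random-field ensembles, with probability at least $1-e^{-cN}$, every FBP fixed point $\mu$ for every $\lambda\in[0,1]$ satisfies $\sum_a|\mu_a-m_a|\ge cN$.

(iv) *Sampling.* With probability at least $1-e^{-cN}$ over the model, every positive product distribution $q$ and every $n_s\le e^{cN}$ satisfy $\Pr(R\ge e^{-cN})\le e^{-cN}$.

*Proof.* See Appendix E. ∎

*Remark.* Part (ii) also applies when $\lambda$ is learned from independent instances, as in their Algorithm 3. With constant probability, that algorithm misses $Z$ by a factor of at least $e^{c\sqrt N}$. Our constants are small, so the theorem is compatible with their observations at moderate sizes.

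## 6 Conclusions and Path Forward

Edge weights can make the partition function exact, or the edge log-odds ratios exact. In zero field or at weak coupling, they cannot do both on any graph with a cycle, and the best possible gain over BP is of order $1+W^2$. Two questions remain open:

- Does Theorem 4.1(i) hold at all couplings when the fields are nonnegative? The example in Theorem 4.2(iii) uses both signs.
- Is the fixed point in Theorem 4.3 always the global maximizer in (4)? It is on cycles. In general, our upper bound concerns only the value at that fixed point.

## A Proof of Lemma 3.1

Work in the model $p_s$, with $J_{uw}=0$ for non-edges. For $S\subseteq V$ and $t\in[-1,1]^S$, replace each $x_u$, $u\in S$, by the real number $t_u$ in the exponent of (1). Let $F_S(t)$ be the resulting log-partition function and $\langle\cdot\rangle_S$ the expectation. Write $\partial_u=\partial/\partial t_u$, and let $\mathbb E_{t_u}$ be the uniform average over $[-1,1]$.

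For $w\notin S$ we have $\langle x_w\rangle_S=\tanh\theta^S_w$, where

$$\theta_w^S=\tfrac12\big(F_{S+w}(t,1)-F_{S+w}(t,-1)\big)=\mathbb E_{t_w}\partial_wF_{S+w}=h_w(s)+s\sum_uJ_{wu}\,\mathbb E_{t_w}\langle x_u\rangle_{S+w}. \tag{14}$$

Since $K_e(s)$ is half the difference of $\theta_a^{\{b\}}$ at $t_b=\pm1$, this gives $K_e(s)\le sW$.

*Path expansion.* For distinct $u,b\in S$, differentiate $\partial_uF_S=h_u(s)+s\sum_wJ_{uw}\langle x_w\rangle_S$ in $t_b$ and use (14):

$$\partial_u\partial_bF_S=sJ_{ub}+\sum_{w\notin S}sJ_{uw}\operatorname{sech}^2(\theta_w^S)\;\mathbb E_{t_w}\partial_w\partial_bF_{S+w}.$$

Iterate this, starting from $K_e(s)=\mathbb E_{t_a}\mathbb E_{t_b}\partial_a\partial_bF_{\{a,b\}}$. The iteration ends because $S$ grows. The result is

$$L_e(s)=\sum_\omega s^\ell\Big(\prod_{f\in\omega}J_f\Big)\,\mathbb E_t\prod_{i=1}^{\ell-1}\operatorname{sech}^2\theta_{\omega_i}^{\{b,\omega_0,\dots,\omega_{i-1}\}}. \tag{15}$$

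The sum runs over self-avoiding paths $a=\omega_0,\dots,\omega_\ell=b$ with $\ell\ge2$. All terms are positive for $s>0$, which completes the proof of the first assertion.

*Dependence on $s$.* Let $W\le1/10$. Fix $s$, and let $\Lambda$ be the maximum of $|d\theta_w^S/ds|$ over all $S,w,t$. It is finite by compactness. Differentiating (14) gives

$$|d\theta_w^S/ds-h_w'(s)|\le W(1+\Lambda).$$

For $S=\emptyset$, $\theta^S_w=\operatorname{artanh}m_w$ does not depend on $s$, so $|h_w'(s)|\le W(1+\Lambda)$. Hence $\Lambda\le2W(1+\Lambda)$, and $2\Lambda\le4W/(1-2W)\le5W$.

Each $\operatorname{sech}^2$ factor in (15) therefore has logarithmic derivative at least $-5W$. Every path has $\ell\ge g-1$. So the term of any fixed $\omega$ and $t$ satisfies

$$\frac{d\log(\text{term})}{d\log s}\ge\ell-5W(\ell-1)\ge1+\alpha .$$

Integrate from $s$ to $1$, average over $t$, and sum over $\omega$. ∎

## B Proof of Lemma 3.2

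It suffices to prove $K_e(s)\le sK_e'(s)$ for $s>0$, since then $K_e(s)/s$ is nondecreasing. Define a measure on $\omega\in\{0,1\}^E$ by

$$\mathbf P(\omega)\propto2^{k(\omega)}\prod_f(e^{2sJ_f}-1)^{\omega_f},$$

where $k(\omega)$ counts open components after $a$ and $b$ are identified. This is a random-cluster measure, so it satisfies the FKG lattice condition. Given any states of the other edges, $f$ is open with probability at most $\pi_f=1-e^{-2sJ_f}$ (Grimmett, 2006, Chapter 3).

Let $A$ be the decreasing event that no open path of $G$ joins $a$ to $b$. The Fortuin–Kasteleyn expansion gives

$$\mathbf P(A)=\frac{p_s(x_a\ne x_b)}{p_s(x_a=x_b)}=e^{-2K_e(s)}.$$

Let $\psi(y)=-\log(1-y)/y$, an increasing function. Differentiating the last identity in $s$,

$$2sK_e'(s)=\sum_f\psi(\pi_f)\big[\mathbf P(\omega_f=1)-\mathbf P(\omega_f=1\mid A)\big]. \tag{16}$$

Order the edges. Put $z_f=\mathbf P(\omega_f=1\mid\omega_{<f})$ and $y_f=\mathbf P(\omega_f=1\mid\omega_{<f},A)$. FKG for the conditional measures gives $y_f\le z_f\le\pi_f$. The binary relative entropy $\mathrm{kl}(y\|z)$ is convex in $y$, vanishes at $y=z$, and equals $z\psi(z)$ at $y=0$. Thus

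$$\mathrm{kl}(y_f\|z_f)\le(z_f-y_f)\psi(\pi_f).$$

The relative entropy of $\mathbf P(\cdot\mid A)$ with respect to $\mathbf P$ is $-\log\mathbf P(A)=2K_e(s)$. The chain rule therefore gives

$$2K_e(s)\le\sum_f\psi(\pi_f)\,\mathbf E[z_f-y_f\mid A].$$

Here $\mathbf E[y_f\mid A]=\mathbf P(\omega_f=1\mid A)$. Also $z_f$ is an increasing function of $\omega$, so FKG gives $\mathbf E[z_f\mid A]\le\mathbf P(\omega_f=1)$. Comparing with (16) finishes the proof. ∎

## C Proof of Theorem 4.2

Let $\varphi(k)=(\log\cosh k)/k$, so that $\rho\log\cosh(J/\rho)=J\varphi(J/\rho)$.

**(i)** Take $J_{13}=J_{23}=\epsilon$ and $J_{12}=T=W-\epsilon$, and put $t=\tanh T$. As $\epsilon\to0$,

$$K_{12}=T+\epsilon^2+O(\epsilon^4),\qquad K_{13}=K_{23}=(1+t)\epsilon+O(\epsilon^3).$$

By (7), up to $O(\epsilon^4)$,

$$\log (Z/8)=\log\cosh T+(1+t)\epsilon^2,$$

$$\log (Z^{(\rho^*)}/8)=\log\cosh T+(t-\varphi(T))\epsilon^2+(1+t)\epsilon^2 .$$

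We have $0<t-\varphi(T)<(\log2)/T$ and $M(\rho^*)=0$. So $\operatorname{Err}(\rho^*)\le\epsilon^2(\log2)/T+O(\epsilon^4)$. On the other hand, $\operatorname{Err}(\mathbf 1)\ge TL_{12}=T\epsilon^2+O(\epsilon^4)$. Since $\log2<1$, the claim holds for small $\epsilon$.

**(ii)** The matching weight $r$ lies in $[1-1/g,1]$, by the TRW and BP bounds. With $k=\beta/r$, (7) gives

$$g\beta\big(\varphi(k)-\varphi(\beta)\big)=\log(1+\tanh^g\beta).$$

Since $\varphi'(0)=1/2$, we get $k-\beta\sim(2/g)\beta^{g-1}$. Also $K_e-\beta=\operatorname{artanh}(\tanh^{g-1}\beta)\sim\beta^{g-1}$. Hence $(K_e-k)/(K_e-\beta)\to1-2/g$.

**(iii)** Let all three couplings equal $\beta$, and let $h=\tau(2\beta,0,-2\beta)$. If $c$ is the node opposite $e$, then

$$K_e=\beta+\tfrac14\log\frac{\cosh(h_c+2\beta)\cosh(h_c-2\beta)}{\cosh^2h_c}.$$

At $\tau=0$, (11) gives $Z^{(\rho^*)}>Z$. We show that the inequality is reversed at $\tau=1$ for large $\beta$.

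At $\tau=1$, the weights $(\rho^*_{12},\rho^*_{23},\rho^*_{13})$ tend to $(1,1,\frac12)$ as $\beta\to\infty$. The exponent in (1) equals

$$3\beta-4\beta\,\#\{a<b:\ x_a=-1,\ x_b=+1\}.$$

Exactly four configurations satisfy $x_1\ge x_2\ge x_3$, so $\log Z-3\beta\to\log4$.

The entropy terms in (4) are bounded. So every limit $B$ of maximizers has $B_{ab}(-,+)=0$ for $a<b$. Along the corresponding subsequence,

$$\limsup\big(\log Z^{(\rho^*)}-3\beta\big)\le\Big[\sum_aH(B_a)-I(B_{12})-I(B_{23})\Big]-\tfrac12I(B_{13}).$$

The bracket is the entropy of the Markov chain built from $B_{12}$ and $B_{23}$, which is supported on the four monotone configurations. It is less than $\log4$ unless that chain is uniform. If the chain is uniform, then $B_1(-)=B_3(+)=1/4$ while $B_{13}(-,+)=0$, so $I(B_{13})>0$. In both cases the right side is less than $\log4$.

For large $\beta$, continuity now gives $\tau\in(0,1)$ with $Z^{(\rho^*)}=Z$. There $\operatorname{Err}(\rho^*)=0$, while $M(\mathbf 1)>0$ by Lemma 3.1. ∎

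## D Proof of Theorem 4.3

We have $\log(\hat Z/Z)=\Omega$. It vanishes on forests, where $L_e(s)=0$. Otherwise it is positive, by (12) and (13).

For the upper bound, fix a node $a$ and put $Y(x)=\sum_bJ_{ab}x_b$. Let $\nu_t$ be the model on $G-a$ with fields $tJ_{ab}$. For $b\sim a$, let $\theta_b(t)=\operatorname{artanh}\langle x_b\rangle_{\nu_t}$. Then $\theta_b(0)=0$, and $\theta_b(1)=K_{ab}$ because $\nu_1=p(\cdot\mid x_a=1)$.

*Step 1: $\theta_b$ is concave on $t\ge0$.* We follow the method of Lebowitz (1974). Let $x^+$ and $x^-$ be independent samples of the models on $G-a-b$ with fields $tJ_{au}+J_{bu}$ and $tJ_{au}-J_{bu}$. Put $\sigma=(x^++x^-)/2$ and $\tau=(x^+-x^-)/2$. Up to a term linear in $t$, $2\theta_b$ is the difference of the two log-partition functions. With $Y$ restricted to $G-a-b$,

$$2\theta_b''=\operatorname{Var}Y(x^+)-\operatorname{Var}Y(x^-)=4\operatorname{Cov}\big(Y(\sigma),Y(\tau)\big).$$

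Condition on the set $S$ where $x^+$ and $x^-$ agree. Then $\sigma$ and $\tau$ are independent Ising models on $S$ and on its complement. They have couplings $2J$ and nonnegative fields $2tJ_{au}$ and $2J_{bu}$, respectively. The law of $S$ is proportional to the product of their partition functions.

For either model, with fields $f\ge0$ on a node set $U$,

$$Z_{U+u}/Z_U=\Big\langle2\cosh\Big(f_u+2\sum_{w\in U}J_{uw}x_w\Big)\Big\rangle_U .$$

Expanding $\cosh$ and applying Griffiths' inequalities shows that this ratio is nondecreasing in $U$. So both partition functions are log-supermodular, and the law of $S$ satisfies the FKG lattice condition.

By Griffiths' inequalities again, $\mathbb E[Y(\sigma)\mid S]$ increases with $S$ and $\mathbb E[Y(\tau)\mid S]$ decreases. FKG now gives $\theta_b''\le0$.

*Step 2: the information at one node.* Concavity gives $\theta_b(t)\ge tK_{ab}$ on $[0,1]$. Under $p$, the spins other than $a$ have density $\cosh Y/\langle\cosh Y\rangle_{\nu_0}$ with respect to $\nu_0$. Relative entropy is nonnegative and $\nu_0$ is symmetric, so

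$$\langle\log\cosh Y\rangle_p\ge\log\langle e^Y\rangle_{\nu_0}=\sum_{b\sim a}J_{ab}\int_0^1\tanh\theta_b(t)\,dt\ge\sum_{b\sim a}J_{ab}\,\varphi(K_{ab}),$$

with $\varphi$ as in Appendix C. Let $I_a\le\log2$ be the mutual information between $x_a$ and all other spins. Then

$$I_a=\langle x_aY-\log\cosh Y\rangle_p\le\sum_{b\sim a}J_{ab}\big(\tanh K_{ab}-\varphi(K_{ab})\big). \tag{17}$$

*Step 3: summation.* Using $H(p)=\log Z-\sum_eJ_e\tanh K_e$ and then (17),

$$\Omega=N\log2-H(p)-\sum_eJ_e\big(\tanh K_e-\varphi(K_e)\big)\le N\log2-H(p)-\tfrac12\sum_aI_a .$$

Order the nodes with the largest $I_a$ first. The chain rule gives

$$N\log2-H(p)=\sum_aI(x_a;x_{<a})\le\sum_aI_a-\max_aI_a.$$

Hence $\Omega\le(N/2-1)\max_aI_a\le(N/2-1)\log2$.

*Sharpness.* On the $N$-cycle with coupling $\beta\to\infty$, we have $K_e=\beta+\operatorname{artanh}(\tanh^{N-1}\beta)=2\beta+O(1)$. So $\log\hat Z=N\beta+\frac N2\log2+o(1)$, whereas $\log Z=N\beta+\log2+o(1)$. ∎

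## E Proof of Theorem 5.1

The constants $c,C>0$ may change from line to line.

We have $r_0=(n+1)/(2n)\in[\frac12,\frac34]$, so distances in $r$ and in $\lambda$ agree up to a factor $4$. Any $k$ nodes of the grid span at most $2k-2\sqrt k$ edges, and $r_0(2k-2\sqrt k)\le k-1$ for $1\le k\le N$. The uniform weight $r_0$ therefore lies in the spanning tree polytope.

Let $D(r)=\log(Z^{(r\mathbf 1)}/Z)$. Then $D(r_0)\ge0\ge D(1)$. For $r<r'$, inserting each maximizer into the other objective gives

$$(r'-r)\sum_eI(B_e^{(r')})\le D(r)-D(r')\le(r'-r)|E|\log2. \tag{18}$$

So $D$ is continuous and strictly decreasing, with a unique zero $r_*$.

Moreover, $D(r)$ is $2$-Lipschitz in each coupling and each field. McDiarmid's inequality gives

$$\Pr\big(|D(r)-\mathbb ED(r)|>y\big)\le2e^{-cy^2/N}. \tag{19}$$

Finally, fix $cN$ disjoint interior unit squares $Q$, with no edge joining two of them. Let $\xi_Q$ list the four fields, four inner couplings and eight outgoing couplings of $Q$. The vectors $\xi_Q$ are independent and identically distributed.

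**(i)** With probability at least $1-e^{-cN}$, at least a quarter of the edges have $J_e\ge1/2$. By (6), the belief on such an edge has means in $[-\tanh5,\tanh5]$. Its effective coupling lies in $[\frac12,2]$, so its mutual information is at least $c$.

Choose $\bar r$ with $\mathbb ED(\bar r)=0$. On the above event, (18) gives $|r_*-\bar r|\le C|D(\bar r)|/N$. Now apply (19). The exceptional probability is absorbed, because only $t\le1$ matters.

**(ii)** Set the fields and outgoing couplings of $Q$ to zero. Then $D(r)$ splits into the error of the isolated square and a term that does not depend on $\xi_Q$. Put $\gamma=\log(1+\tanh^41)$ and $\delta_r=r\log\cosh(1/r)-\log\cosh1$. By (7), the error of the square is:

- $0$, if all inner couplings are $0$;
- $\delta_r$, if one inner coupling is $1$ and the others are $0$;
- $4\delta_r-\gamma$, if all inner couplings are $1$.

One of the last two values has modulus at least $\gamma/5$. So the Lipschitz function $\mathbb E[D(r)\mid\xi_Q]$ differs by at least $\gamma/5$ between two of three fixed points in the support of $\xi_Q$. Its variance is therefore at least $c$, uniformly in $r$ and $n$. By independence,

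$$\operatorname{Var}D(r)\ge\sum_Q\operatorname{Var}\mathbb E[D(r)\mid\xi_Q]\ge cN .$$

By (19), the fourth central moment is at most $CN^2$. Hence $\mathbb ED(r)^4\le C(\mathbb ED(r)^2)^2$. The Paley–Zygmund inequality gives $|D(r)|\ge c\sqrt N$ with probability at least $c$. On this event, (18) gives $|r-r_*|\ge c/\sqrt N$.

**(iii)** Fix a corner $a$ of $Q$. Consider two values of $\xi_Q$, both with $h_a=1/2$ and with all other fields and all outgoing couplings zero.

- In pattern I, one inner coupling at $a$ is $1$ and the others are $0$.
- In pattern II, all four inner couplings are $1$.

In both patterns $m_a=\tanh h_a$ and $m_b=\chi_bm_a$, where $\chi_b$ is the zero-field correlation of $x_a$ and $x_b$. Evaluate (6) at $\mu=m$. The first two terms cancel. The mean of $x_b$ under $B_e$ is $\langle\tanh(J_{ab}x_a/r+\eta_{ba})\rangle_{B_a}$, so $\eta_{ba}$ has the sign of $\chi_b-\tanh(J_{ab}/r)$.

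In pattern I, $\chi_b=\tanh1$ on the nonzero edge, so $\partial_a\Phi(m)<0$ for every $r<1$. In pattern II, $\chi_b>\tanh1$ for both neighbours, so $\partial_a\Phi(m)>0$ at $r=1$. By compactness, for every $r\in[\frac12,1]$ one of the patterns has $|\partial_a\Phi(m)|\ge c$.

Suppose $\xi_Q$ is within $\epsilon$ of that pattern in each coordinate. The true means on $Q$ are then within $16\epsilon$ of the pattern's means, whatever the rest of the model is. The outgoing edges contribute at most $2\epsilon$ to (6). The remaining terms are uniformly continuous in $r$, $\xi_Q$ and $(\mu_u)_{u\in Q}\in[-\tanh5,\tanh5]^4$.

So, for a small absolute $\epsilon$, no stationary point can have $|\mu_u-m_u|\le\epsilon$ for all $u\in Q$. By Chernoff's bound, with probability at least $1-e^{-cN}$, each of the two patterns is approximated in this way on $cN$ squares. This event does not depend on $r$, which proves (iii).

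**(iv)** Choose one edge in each square, and keep those with $J_e\ge1/2$. With probability at least $1-e^{-cN}$, at least $cN$ edges are kept.

Given all other spins, the kept pairs are independent under $p$. Each has coupling in $[\frac12,1]$ and fields in $[-4,4]$. These tables form a compact set containing no product distribution. So there is $\delta>0$ such that $\sum\sqrt{p'q'}\le1-\delta$ for every such table $p'$ and every product table $q'$.

Sum first over the kept pairs, and then apply Cauchy–Schwarz to the other spins. For every product $q$ and an absolute $c_1>0$,

$$\sum_x\sqrt{p(x)q(x)}\le(1-\delta)^{cN}\le e^{-2c_1N}.$$

The square root is subadditive, so $\mathbb E\sqrt R\le\sqrt{n_s}\,e^{-2c_1N}$. For $n_s\le e^{c_1N}$, Markov's inequality gives $\Pr(R\ge e^{-c_1N})\le e^{-c_1N}$. ∎
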